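\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{ReGrad: Revisiting past gradients to obtain a full-matrix re-scaling in nearly linear memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam-like algorithms summarize the past gradients in $O(d)$ numbers, and their guarantees are polynomial in the inverse accuracy $1/\epsilon$ or in the condition number. Cutting-plane methods depend only logarithmically on these quantities, but store $d^2$ numbers. We show that most of this advantage is available in nearly linear memory, because gradients can be queried again instead of being stored. Our algorithm, ReGrad, minimizes any Lipschitz convex function with $O(d\log^2(d/\epsilon))$ bits of memory and $(d\log(1/\epsilon))^{O(\log\log(1/\epsilon))}$ gradient queries. To our knowledge, every previous bound with this much memory was polynomial in $1/\epsilon$ or exponential in $d^{1-o(1)}$. In particular, the polynomial lower bound in $1/\epsilon$ known for memory-constrained feasibility problems does not extend to minimizing a convex function with a fixed oracle.
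\end{abstract}

\section{Introduction}

Most optimizers used in machine learning, including AdaGrad \cite{adagrad}, Adam \cite{adam} and AMSGrad \cite{amsgrad}, take steps of the form
\begin{equation}\label{eq:general}
x_{t+1}=x_t-\alpha_tV_t^{-1/2}m_t,\qquad V_t=\operatorname{diag}\Big(\sum_{k\le t}c_{t,k}\,g_kg_k^\top\Big),
\end{equation}
where the $g_k\in\R^d$ are past gradients and $m_t$ is an average of them. The re-scaling term $V_t$ is the algorithm's long-term memory. Huang, Wang and Dong \cite{nosadam} studied how the weights $c_{t,k}$ should be chosen and proposed Nostalgic Adam. They closed with a larger goal: a re-scaling term that adapts well enough to make full use of the geometry of the loss.

For convex losses this goal has a quantitative form. An algorithm that has learned the geometry should not slow down polynomially when the loss is ill-conditioned. A diagonal term cannot correct a narrow valley in general position. Cutting-plane methods can, but they keep a $d\times d$ matrix, and the small memory of \eqref{eq:general} is a main reason for its use. Woodworth and Srebro \cite{ws} asked how memory and the number of queries trade off. We consider the low-memory end of this question: \emph{with roughly the memory of Adam, is a polynomial dependence on $1/\epsilon$ unavoidable in high dimension?}

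We prove that it is not. Table~\ref{tab} compares the bounds. For example, if $\log(1/\epsilon)=\log^3d$, our algorithm uses $\tilde O(d)$ bits and $d^{O(\log\log d)}$ queries, while gradient descent needs $d^{\Theta(\log^2d)}$. If $\log(1/\epsilon)=d^{0.1}$, it uses $O(d^{1.2})$ bits and $d^{O(\log d)}$ queries, against $2^{\Theta(d^{0.1})}$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Memory (bits) & Queries\\
\midrule
Gradient descent & $O(d\Lambda)$ & $O(1/\epsilon^2)$\\
Cutting planes \cite{vaidya,bzj2} & $O(d^2\Lambda)$ & $O(d\Lambda)$\\
Recursive cutting planes \cite{bzj2}, $1\le p\le d$ & $O(d^2\Lambda/p)$ & $(O(d\Lambda/p))^p$\\
ReGrad (Theorem~\ref{thm:main}) & $O(d\Lambda^2)$ & $(d\Lambda)^{O(\log\Lambda)}$\\
\bottomrule
\end{tabular}
\caption{Minimizing a 1-Lipschitz convex function on the unit ball, with $\Lambda=\log_2(d/\epsilon)$.}
\label{tab}
\end{table}

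The algorithm uses a full-matrix re-scaling term $I+\tau^{-2}\sum gg^\top$, but never stores it. When it needs an entry, it returns to the points where the gradients were taken and queries them again. We therefore call it ReGrad, for revisited gradients. Storing $d$ arbitrary points would cost as much as storing the matrix. The main step is to show that suitable points can always be generated from logarithmically many stored vectors.

\section{Related Work}

The effect of the weights in \eqref{eq:general} on convergence was studied in \cite{amsgrad,nosadam}, and more recently in \cite{zhang,heilman}. Another line of work competes with the best diagonal re-scaling, for smooth strongly convex functions \cite{kunstner} and for linear systems \cite{jambulapati}. Those rates are polynomial in the condition number that remains after diagonal scaling. L-BFGS \cite{lbfgs} and Shampoo \cite{shampoo} keep a compressed matrix, and have no condition-independent guarantee for general convex functions.

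Marsden et al.\ \cite{mssv} proved that $d^{1.25-\delta}$ bits of memory force $\tilde\Omega(d^{1+4\delta/3})$ queries. Superlinear query bounds for memory $d^{2-\delta}$ followed, for deterministic \cite{bzj1} and randomized \cite{chenpeng} algorithms. The closest upper bound to ours is that of Blanchard, Zhang and Jaillet \cite{bzj2}, shown in Table~\ref{tab}.

Blanchard \cite{blanchard} considered the related problem of finding a point in a convex set from a separation oracle. He showed that for $\epsilon\ge e^{-d^{o(1)}}$, nearly linear memory forces nearly $1/\epsilon^2$ queries, so that gradient descent is essentially Pareto-optimal. His oracle may change its answer at a given point during the run. Our result shows that no such bound holds for convex minimization when the oracle is a fixed map.

Our proofs borrow several ideas. Repeatedly rounding a convex body goes back to the ellipsoid method \cite{gls}. The density formula for the minimizer of a randomly tilted function is used in objective perturbation \cite{cms}. The determinant identities come from determinantal measures and volume sampling \cite{lyons,dwh}. The stability of subgradients at random points is used in \cite{lsv}. Lemma~\ref{lem:dichotomy} is a quantitative relative of the fact that the singular part of a convex function's Hessian has rank one \cite{alberti}. We also use modular linear algebra \cite{mca} and Newman's method for shortening a random seed \cite{newman}.

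\section{The ReGrad Algorithm}

We write $|\cdot|$ for the Euclidean norm, $\Ball(r)$ for its ball of radius $r$, and $|v|_M=\sqrt{v^\top Mv}$. A norm $h$ has \emph{distortion} at most $R$ if $|x|/R\le h(x)\le|x|$ for all $x$. We describe the geometry of a loss by a norm built from one of its level sets, and a good re-scaling is one that lowers the distortion. The following lemma says which gradients achieve this.

\begin{lemma}\label{lem:rescale}
Let $h$ have distortion at most $R$. Suppose $|\ip{g_i}{v}|\le2h(v)$ for all $v$ and all $i\le m$. Let $V=I+\tau^{-2}\sum_ig_ig_i^\top$, where $4m\tau^{-2}\le R$. Then $h(V^{-1}x)\ge|x|/(2R)$ for all $x$. If also $h(v)\le\beta|v|_V$ for all $v$, then $h(V^{-1}x)\le\beta|x|$.
\end{lemma}

\begin{proof}
Since $|g_i|\le2$, we have $|Vv|\le|v|+4m\tau^{-2}h(v)\le2Rh(v)$. The second claim follows from $|V^{-1}x|_V=|x|_{V^{-1}}\le|x|$.
\end{proof}

Any subgradients of $h$ satisfy the first hypothesis. Algorithm~\ref{alg:rescale} finds subgradients that also satisfy the second, at points with a short description. Algorithm~\ref{alg:regrad} uses the resulting re-scaling to minimize a function. The two procedures call each other.

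Fix $d\ge2$ and $0<\epsilon\le1/2$, and put
\[
\Lambda=\log_2(d/\epsilon),\qquad n=\lceil C_0d\Lambda\rceil,\qquad R_0=n^{40000},
\]
where $C_0$ is a sufficiently large absolute constant. These three parameters do not change in recursive calls. We make no attempt to optimize exponents.

Stored coordinates are rounded to $O(\Lambda)$ bits. Random numbers come from a read-only table of independent standard Gaussian and Laplace variables, rounded and clipped to $[-n,n]$. Appendix~\ref{app:main} replaces the table by a short seed. To allow for rounding, a \emph{$\delta$-oracle} for a convex function $F$ is a deterministic procedure that, given $x$, returns $(a,g)$ with
\begin{equation}\label{eq:oracle}
|a-F(x)|\le\delta(1+|x|),\qquad F(x')\ge F(x)+\ip{g}{x'-x}-\delta(1+|x|+|x'|)\quad\text{for all }x'.
\end{equation}

\begin{algorithm}[t]
\caption{Rescale$(h,R)$}\label{alg:rescale}
\textbf{Input}: an oracle for a norm $h$ of distortion at most $R$\\
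\textbf{Output}: a recipe for a matrix $T$ such that $h(T\,\cdot)$ has distortion at most $\min\{R,R_0\}$
\begin{algorithmic}[1]
\STATE \textbf{if} $R\le R_0$ \textbf{then return} $I$
\STATE $\theta=$ the largest power of $1/32$ not exceeding $R^{-1/500}$
\STATE $J=\log_2(1/\theta)$, \ $\tau=\theta^{17}$, \ $D=\min\{2/\theta,R_0\}$, \ $N=n^{76}D^2$, \ $h_\theta=h+\theta|\cdot|$
\STATE $S=\frac12\,$Rescale$(h_\theta/2,\,2/\theta)$, so that $h_\theta(S\,\cdot)$ has distortion at most $D$
\REPEAT
\STATE From an unused part of the table read a Laplace vector $\xi$ and Gaussian vectors $\zeta_i,\zeta_i'$ ($i\le N$)
\STATE If $|\xi|>n/2$, start a new trial; otherwise set $y=S^{-\top}\xi/(nD)$
\STATE With ReGrad, minimize $\frac1N\sum_ih(w+\zeta_i)+\frac{\theta^2}2|w|^2-\ip yw$ on $\Ball(3\theta^{-2})$ to within $15\theta^{103}$; store the result $\hat w$ \label{line:anchor}
\STATE Define $V_0=I+\tau^{-2}\sum gg^\top$, summed over the answers at $\hat w+\zeta_i'$ ($i\le N$)
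\FOR{$t=1$ \textbf{to} $J$}
\STATE Draw $u_t\sim\mathcal N(0,V_{t-1}^{-1})$ and store it
\STATE Define $V_t=V_{t-1}+\tau^{-2}\sum gg^\top$, summed over the answers at $\hat w+\zeta_i\pm2^{-k}u_t$ ($i\le N$, $0\le k\le16J$)
\ENDFOR
\STATE Define $U$ as $V_J^{-1}$ with entries rounded to multiples of $2^{-\lceil2\log_2R\rceil}$
\UNTIL{the oracle reports $h(Ue_j)\le2\theta^{1/4}$ for every coordinate vector $e_j$}
\STATE \textbf{return} $\theta^{-1/5}U\cdot{}$Rescale$\big(h(\theta^{-1/5}U\,\cdot),\,3\theta^{1/5}R\big)$
\end{algorithmic}
\end{algorithm}

None of the matrices in Algorithm~\ref{alg:rescale} is stored. A \emph{recipe} consists of the \emph{anchor} $\hat w$, the directions $u_1,\dots,u_J$, the table address of the successful trial, and the recipe returned by the last line. Matrix entries are recomputed from the recipe when they are needed. Our main technical result is that the trials succeed.

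\begin{theorem}[Revisited gradients capture the geometry]\label{thm:cover}
Let $R_0<R\le32/\epsilon^2$. Let $h$ have distortion at most $R$ and a $(1/R)$-oracle, and suppose the recursive calls return correct answers. Then, with probability at least $1/2$, a trial of Algorithm~\ref{alg:rescale} produces a matrix $V_J$ with
\[
h(v)\le\theta^{1/4}|v|_{V_J}\qquad\text{for all }v\in\R^d.
\]
\end{theorem}

\begin{algorithm}[t]
\caption{ReGrad$(F,\epsilon)$}\label{alg:regrad}
\textbf{Input}: an oracle for a convex 1-Lipschitz function $F$ on $\Ball(1)$
\begin{algorithmic}[1]
\STATE Let $\bar F(x)=\max\{F(x)-F(0),\ 2+8(|x|-1)/\epsilon\}$, using the second term alone for $|x|\ge1$
\STATE $x=0$, \ $s=1/(100n)$
\FOR{$\Delta=1,\frac12,\frac14,\dots$ while $\Delta>\epsilon/2$}
\STATE $\ell=\bar F(x)+2\Delta$
\LOOP
\STATE Let $h_x$ be the norm with unit ball $K_x=\{u:\max_\pm\bar F(x\pm u)\le\ell\}$
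\STATE $T=(\epsilon\Delta/8)\,$Rescale$(\epsilon\Delta h_x/8,\,32/\epsilon^2)$
\STATE On the cube $[-nR_0,nR_0]^d$, and on each of its facets, take $n^6R_0^2$ projected subgradient steps of length $s$ for $u\mapsto\bar F(x+Tu)$
\IF{some facet gave a point $z=x+Tu$ with $\bar F(z)\le\bar F(x)+40s\Delta$}
\STATE $x\leftarrow x+(z-x)/(4d)$
\ELSE
\STATE $x\leftarrow$ the best point $x+Tu$ found on the cube; leave the inner loop
\ENDIF
\ENDLOOP
\ENDFOR
\STATE \textbf{return} $x$
\end{algorithmic}
\end{algorithm}

Each level of recursion lowers $\log R$ by a constant factor and multiplies the number of queries by a polynomial in $n$. This gives the following theorem.

\begin{theorem}[Convergence of ReGrad]\label{thm:main}
There is a randomized algorithm that, for every convex 1-Lipschitz $F$ on $\Ball(1)\subset\R^d$ and every first-order oracle for $F$, returns with probability at least $2/3$ a point $x\in\Ball(1)$ with $F(x)\le\min F+\epsilon$, and otherwise reports failure. It uses $O(d\Lambda^2)$ bits of memory and at most
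\[
(d\Lambda)^{O(k)}\quad\text{queries, where}\quad k=\log_2\Big(2+\frac{\Lambda}{\log_2(d\Lambda)}\Big)=O\big(\log\log(4/\epsilon)\big).
\]
\end{theorem}

The model is that of \cite{ws}. A first-order oracle is any fixed map $x\mapsto(F(x),g(x))$ with $g(x)\in\partial F(x)$. Memory is the number of bits carried from one query to the next, including any random bits that are reused. Computation between queries is not charged. No smoothness is assumed. For smooth problems the theorem gives a bound in terms of the condition number.

\begin{corollary}
Let $F$ be $(1/\kappa)$-strongly convex on $\R^d$ with 1-Lipschitz gradient, where $\kappa\ge4$, and let its minimizer satisfy $|x^*|\le1$. A point within $\epsilon$ of $x^*$ can be found with $O(d\log^2(d\kappa)+d\log(1/\epsilon))$ bits and $(d\log\kappa)^{O(\log\log\kappa)}\log(1/\epsilon)$ expected queries.
\end{corollary}

\begin{proof}
If $|x-x^*|\le r$, then $F$ is $2r$-Lipschitz on $x+\Ball(r)$. Apply Theorem~\ref{thm:main} on this ball with relative accuracy $1/(64\kappa)$, repeating after a failure. The result has gap at most $r^2/(32\kappa)$, so it is within $r/4$ of $x^*$. Round it to within $r/4$ and continue with radius $r/2$.
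\end{proof}

\section{Why Revisit?}

This section explains the construction informally. The proofs do not depend on it.

Consider $h(x)=\max\{|x'|,\sigma|x''|\}$, where $\sigma$ is small and $x=(x',x'')$ is an unknown orthogonal splitting. Gaussian probes around the origin are cheap to repeat, but they almost never see the block $x''$. Probes adapted to the splitting would see it, but computing them needs the re-scaling that we are trying to build. The anchor breaks this circle. The random tilt $y$ moves it to a place where the averaged function is curved in every important direction. In the example, this is where the two terms of the maximum are nearly equal. Finding the anchor takes a recursive call, but the call is not repeated when the gradients are revisited.

Some of the averaged curvature may come from regions that independent probes almost never hit. For this reason the anchor is fitted to the same probes $\zeta_i$ that are used afterwards. Its density contains the determinant of the empirical Hessian. This factor favors anchors for which some probes lie in the rare regions, and it supplies $d$ independent directions of curvature.

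It remains to read off these directions without storing $d$ vectors. Curvature in a rare region must be very large in order to matter. The random tilt also bounds the $2\times2$ minors of the Hessian on average, so very large curvature is nearly of rank one. Near such a probe the function looks like a ridge, and two gradients on opposite sides reveal its normal. One stored direction $u_t$ crosses many ridges at once, which is why logarithmically many directions are enough.

\section{Discussion}

We have shown that a re-scaling term can capture the shape of any convex level set, up to a factor polynomial in $d\Lambda$, while occupying nearly linear memory. As a result, ill-conditioning need not cost a polynomial factor for algorithms with about the memory of Adam.

The query bound is quasi-polynomial, and we do not know whether $\mathrm{poly}(d,\log(1/\epsilon))$ queries are possible with this memory. The exponents are far too large for practice, so we report no experiments. The method also needs gradients that can be reproduced. This holds for a full-batch training loss, but not for a stream of fresh samples.

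\appendix

\section{Revisited Gradients Capture the Geometry}

In this appendix we prove Theorem~\ref{thm:cover}. The parameters satisfy
\[
\theta\le n^{-80},\qquad 1/R\le\theta^{400},\qquad J\le n/C_0,\qquad N\le\theta^{-3},
\]
and $V_J$ involves at most $\theta^{-4}$ answers. Put $L=nD$ and $\eta=\theta^{50}$. We call a probability \emph{small} if it is $O(d/n)$. A bounded number of small probabilities sum to less than $1/2$ when $C_0$ is large.

In the analysis, $\xi,\zeta_i,\zeta_i'$ and $u_t$ denote the variables before rounding and clipping. A trial itself reads at most $\theta^{-5}$ table entries, and each is clipped with probability at most $e^{-n}$. So clipping has small probability, as does the event $|\xi|>n/2$.

Let $P$ be the dual unit ball of $h$. Let $f$ be the convolution of $h$ with a Gaussian so narrow that $h\le f\le h+\theta^{103}$. Then $f$ is smooth and convex, its derivatives of each positive order are bounded, and $\nabla f\in P\subset\Ball(1)$. Write $B=\nabla^2f$ and
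\[
\Psi_N(w)=\frac1N\sum_{i=1}^Nf(w+\zeta_i)+\frac{\theta^2}2|w|^2,\qquad \Psi(w)=\E\Psi_N(w),\qquad A=A(w)=\nabla^2\Psi(w).
\]
For a standard Gaussian $\zeta$, integration by parts gives $\E B(w+\zeta)=\E[\nabla f(w+\zeta)\zeta^\top]\preceq I$. Hence $\theta^2I\preceq A\preceq2I$.

The tilt has density $\phi(y)\propto\exp(-L\|S^\top y\|_1)$. Since $h_\theta(S\,\cdot)$ has distortion at most $D$,
\begin{equation}\label{eq:tilt}
|S^\top p|\le1\ \text{ for }p\in P,\qquad\text{and}\qquad \ip yv\le h_\theta(v)/2\ \text{ for all }v\text{ if }|\xi|\le n/2.
\end{equation}

Let $w$ solve $\nabla\Psi_N(w)=y$. If $|\xi|\le n/2$, then $|y|<1$ and $|w|\le2\theta^{-2}$. If also nothing is clipped, then $\hat w$ minimizes $\Psi_N-\ip y\cdot$ to within $20\theta^{103}$, so $|\hat w-w|\le\eta$ by strong convexity. Every query defining $V_J$ is then within $3\eta$ of an \emph{ideal point} $x$, equal to $w+\zeta_i'$ or $w+\zeta_i\pm2^{-k}u_t$. Except with small probability, all these points lie in $\Ball(\theta^{-3})$. By \eqref{eq:oracle}, the corresponding answer satisfies
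\begin{equation}\label{eq:approx}
f(x')\ge f(x)+\ip g{x'-x}-11\eta\qquad\text{whenever }|x'-x|\le\theta^{-2}.
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:cover}}

We use five lemmas. Let $s_2(X)=\frac12[(\tr X)^2-\tr X^2]$ be the sum of the principal $2\times2$ minors of $X$.

\begin{lemma}\label{lem:minor}
Fix a smooth strongly convex function $\Xi$ and a vector $\zeta$. If $y\sim\phi$ and $\nabla\Xi(w)=y$, then
\[
\E\,s_2\big(\nabla^2\Xi(w)^{-1}B(w+\zeta)\big)\le3dL^2.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:minor}]
The point $w$ has density $\phi(\nabla\Xi)\det\nabla^2\Xi$. Let $t=1/(L\sqrt d)$. By \eqref{eq:tilt}, $\phi(y+tp)\ge\phi(y)/e$ for $p\in P$. The map $w\mapsto\nabla\Xi(w)+t\nabla f(w+\zeta)$ is also a diffeomorphism of $\R^d$. With $X=(\nabla^2\Xi)^{-1}B(w+\zeta)$, we get
\[
1=\int\phi(\nabla\Xi+t\nabla f)\det(\nabla^2\Xi+tB)\,dw\ge e^{-1}\E\det(I+tX)\ge e^{-1}t^2\,\E s_2(X).
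\]
The last step holds because $X$ has nonnegative eigenvalues.
\end{proof}

Next we describe the probes that the anchor selects. Let $\gamma_w$ be the density of $\mathcal N(w,I)$. A \emph{mark} $\omega$ is of one of two kinds:
\begin{itemize}
\item an index $l\le d$, with vector $b(\omega)=\theta e_l$;
\item a pair $(x,l)$ with $x\in\R^d$ and $l\le d$, with vector $b(\omega)=B(x)^{1/2}e_l$.
\end{itemize}
Let $\mu_w$ be counting measure on the first kind, and $\gamma_w(x)\,dx$ times counting measure on the second. Then $\int bb^\top d\mu_w=A$. Define a law $\PP^*$ for $(w,\omega_1,\dots,\omega_d)$ by
\begin{equation}\label{eq:ideal}
\frac1{d!}\,\phi(\nabla\Psi(w))\,\det[b(\omega_1),\dots,b(\omega_d)]^2\;\mu_w(d\omega_1)\cdots\mu_w(d\omega_d)\,dw.
\end{equation}
By the Cauchy--Binet formula, its $w$-marginal is $\phi(\nabla\Psi)\det A$. Thus $\PP^*$ is a probability law, under which $\nabla\Psi(w)\sim\phi$. Under $\PP^*$, as in the trial, the $\zeta_i'$ are independent of $w$ and the marks.

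\begin{lemma}\label{lem:compare}
Marks $\omega_1,\dots,\omega_d$ can be attached to the trial so that each mark $(x,l)$ has $x\in\{w+\zeta_1,\dots,w+\zeta_N\}$, and so that every event $\mathcal E$ determined by $(w,\omega,\zeta')$ satisfies $\PP(\mathcal E)\le3\PP^*(\mathcal E)+1/n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
The matrix $A_N=\nabla^2\Psi_N(w)$ is the sum of $vv^\top$ over the vectors $v=\theta e_l$ and $v=N^{-1/2}B(w+\zeta_i)^{1/2}e_l$. Choose an ordered $d$-tuple of these vectors with probability $\det[v_1,\dots,v_d]^2/(d!\det A_N)$, and record the corresponding marks.

This is a determinantal measure \cite{lyons}: two given vectors are both chosen with probability equal to their Gram determinant in the inner product $A_N^{-1}$. So the expected number of chosen pairs from probe $i$ is $N^{-2}s_2(A_N^{-1}B(w+\zeta_i))$. Apply Lemma~\ref{lem:minor} conditionally on all the probes. Some probe is chosen twice with probability at most $3dL^2/N\le1/n$.

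Now fix $w$ and $k\le d$ of the probes, and integrate over the others. In $S^\top(\nabla\Psi_N(w)-\nabla\Psi(w))$, the fixed probes contribute at most $2d^{3/2}/N$ in $\ell_1$ norm. The others contribute a vector $Z$. Each coordinate of $Z$ is a sum of independent centered terms, each lying in an interval of length $2/N$. By convexity and Hoeffding's lemma,
\[
\E e^{L\|Z\|_1}\le\max_l\E e^{Ld|Z_l|}\le2e^{L^2d^2/(2N)}.
\]
Hence the integral of $\phi(\nabla\Psi_N(w))$ is at most $3\phi(\nabla\Psi(w))$.

Given the probes, $w$ has density $\phi(\nabla\Psi_N)\det A_N$, and this determinant cancels the denominator in the choice of the tuple. A tuple using $k$ distinct probes carries a factor $N^{-k}$, and there are at most $N^k$ choices for their indices. So, on the event that no probe is chosen twice, the law of $(w,\omega)$ is at most three times \eqref{eq:ideal}.
\end{proof}

For a mark with $b\ne0$, put $\nu=b/|b|_{A^{-1}}$. Define the \emph{mass} of a set of marks by $d\mathfrak m=|b|_{A^{-1}}^2d\mu_w$.

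\begin{lemma}\label{lem:frame}
Under $\PP^*$ and given $w$, each $\omega_j$ has law $\mathfrak m/d$. Except with small $\PP^*$-probability,
\begin{equation}\label{eq:frame}
h(v)^2\le n^5D\,|v|_A^2\qquad\text{and}\qquad|v|_A\le n^2\max_{j\le d}|\ip{\nu_j}v|\qquad\text{for all }v.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Under $\PP^*$ the point $w$ minimizes $\Psi-\ip y\cdot$ with $y\sim\phi$. We have $\Psi\ge h_\theta-\frac12$ and $\Psi(0)\le\sqrt d+1$. By \eqref{eq:tilt}, $h_\theta(w)\le2\sqrt d+3<n$ except with small probability.

For $p\in P$, clip the function $y\mapsto\ip p{w(y)}$ to $[-n,n]$, and integrate its derivative in direction $p$ by parts against $\phi$. Since $\partial w/\partial y=A^{-1}$, this gives
\[
\E^*\big[\,|p|_{A^{-1}}^2\,\mathbf 1\{h(w)<n\}\big]\le nL\sqrt d.
\]
Choose $p_1,\dots,p_d\in P$ with maximal determinant. By Cramer's rule, every element of $P$ has coefficients in $[-1,1]$ in this basis, so $h(v)\le\sum_j|\ip{p_j}v|$. By Markov's inequality, $\sum_j|p_j|^2_{A^{-1}}\le n^4D$ except with small probability. Cauchy--Schwarz gives the first bound.

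For the other claims, fix $w$ and use coordinates in which $A=I$. Cauchy--Binet in the hyperplane $b(\omega_j)^\perp$ shows that $\omega_j$ has law $|b|^2d\mu_w/d$. Given the other marks, let $a$ be a unit normal to their vectors. Then $\omega_j$ has law $\ip ba^2d\mu_w$, so
\[
\E^*\ip{\nu_j}a^{-2}\le\int|b|^2d\mu_w=d.
\]
The quantity $\ip{\nu_j}a^{-2}$ is the squared norm of row $j$ of $[\nu_1,\dots,\nu_d]^{-1}$. So this inverse has Frobenius norm at most $n$, except with probability $d^2/n^2$. The second bound follows.
\end{proof}

It remains to control $\ip{\nu_j}v$ by gradients. Let
\[
V_*=I+\tau^{-2}\sum_i\nabla f(w+\zeta_i')\nabla f(w+\zeta_i')^\top,\qquad
\varphi_x(u)=f(x+u)+f(x-u)-2f(x).
\]
The function $\varphi_x$ is even, convex and nonnegative. Call a mark \emph{covered} if
\begin{equation}\label{eq:covered}
|\ip\nu v|\le n\theta|v|_{V_*}+\frac{|v|_A}{4n^2}\qquad\text{for all }v.
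\end{equation}
Call a mark $(x,l)$ a \emph{ridge} if there is $\rho\in[\theta^{15},\theta^6]$ such that
\begin{equation}\label{eq:ridge}
\Theta:=\max_{|u|_A\le\rho}\varphi_x(u)\ge\rho^2,\qquad\text{and}\qquad
\varphi_x(a)\le\Theta\ \text{ if }\ip\nu a=0\text{ and }|a|_A\le n^{11}\rho.
\end{equation}

\begin{lemma}\label{lem:dichotomy}
Except with small $\PP^*$-probability, each of $\omega_1,\dots,\omega_d$ is covered or is a ridge.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
Except with small probability,
\begin{equation}\label{eq:good}
\int s_2(A^{-1}B)\,\gamma_w\le M:=n^4D^2,\qquad\gamma_w\{x:|\nabla f(x)|_{V_*^{-1}}>\tau\}\le n/N.
\end{equation}
The first bound follows from Lemma~\ref{lem:minor} with $\Xi=\Psi$ and Markov's inequality. For the second, let $g=\nabla f(x)$ for a new point $x\sim\gamma_w$. The $N+1$ gradients are exchangeable given $w$, so
\[
\E\,g^\top(\tau^2V_*+gg^\top)^{-1}g\le d/(N+1).
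\]
This quantity exceeds $1/2$ when $|g|_{V_*^{-1}}>\tau$. So the measure in \eqref{eq:good} has expectation at most $2d/N$, and Markov's inequality applies again.

Fix $w$ and $\zeta'$ satisfying \eqref{eq:good}. By Lemma~\ref{lem:frame}, it suffices to show that the marks which are neither covered nor ridges have mass $O(d/n)$. A mark with $b=\theta e_l$ is covered if $|b|_{A^{-1}}\ge1/n$. The other marks of this kind have total mass at most $d/n^2$.

For marks $(x,l)$, change coordinates so that $A=I$. In these coordinates $f$ is $\theta^{-1}$-Lipschitz, $\gamma=\gamma_w$ is a Gaussian density with covariance at least $\theta^2I$, and $\sum_lb(x,l)b(x,l)^\top=B(x)$. Put
\[
K=n^{67}D^2\le\theta^{-3},\qquad\Gamma=2n^{12},\qquad\rho_k=\theta^{15}\Gamma^k.
\]

\medskip\noindent\emph{Step 1: at most uncovered marks, $f$ is sharply curved.}
Choose an orthonormal basis that is also orthogonal for $V_*$. Call a basis vector $v$ \emph{unseen} if $|v|_{V_*}\le1/\theta$. The component of any vector $v'$ along the remaining basis vectors has length at most $\theta|v'|_{V_*}$. Hence a mark is covered if $|\ip\nu v|\le n^{-3}$ for every unseen $v$.

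Fix an unseen $v$. By \eqref{eq:good}, $|\partial_vf|\le\tau/\theta$ outside a set of measure $n/N$. We claim that
\begin{equation}\label{eq:line}
\int\partial_v^2f(x)\,\mathbf 1\{\varphi_x(\rho_0v)\le K\rho_0^2\}\,\gamma(x)\,dx\le\frac\tau{\theta^2}+4K\Big(\frac nN+\frac{\rho_0}\theta\Big)\le5n^{-8}.
\end{equation}
Condition on a line parallel to $v$. Let $\psi$ be the restriction of $f$ to the line and $q$ the conditional Gaussian density, so that $\max q\le1/(2\theta)$. The set $\mathcal I=\{|\psi'|\le\tau/\theta\}$ is an interval, and $\int_{\mathcal I}\psi''q\le\tau/\theta^2$.

Divide the line into cells of length $\rho_0/2$. We have
\[
\varphi_x(\rho_0v)=\int(\rho_0-|t|)_+\,\psi''(x+t)\,dt.
\]
So a cell containing a point with $\varphi_x(\rho_0v)\le K\rho_0^2$ has $\int\psi''\le2K\rho_0$. The cells of this kind that meet $\mathcal I^c$ contribute at most
\[
4K\sum_{\text{cells meeting }\mathcal I^c}\frac{\rho_0}2\max_{\text{cell}}q\ \le\ 4K\big(q(\mathcal I^c)+2\rho_0\max q\big).
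\]
Here we used that $q$ is unimodal and that at most two cells meet both $\mathcal I$ and $\mathcal I^c$. Averaging over lines proves \eqref{eq:line}.

If $|\ip\nu v|>n^{-3}$, then $|b|^2\le n^6\ip bv^2$. Also $\sum_l\ip{b(x,l)}v^2=\partial_v^2f(x)$. Summing \eqref{eq:line} over the unseen vectors, we find that outside a set of mass $5d/n^2$, every uncovered mark satisfies
\begin{equation}\label{eq:sharp}
\max_{|u|\le\rho_0}\varphi_x(u)>K\rho_0^2.
\end{equation}

\medskip\noindent\emph{Step 2: near most marks, there is little curvature orthogonal to $\nu$.}
Let $\Pi$ be the projection onto $\nu^\perp$, and let $C(x)=(\tr B(x))I-B(x)\succeq0$. For a fixed vector $u$,
\[
\int\tr[\Pi B(x+u)]\,d\mathfrak m(x,l)=\int\tr[C(x)B(x+u)]\,\gamma(x)\,dx.
\]
At $u=0$ this equals $2\int s_2(B)\gamma\le2M$. The matrix $C$ is divergence-free, since $\sum_j\partial_jC_{ij}=\partial_i\tr B-\partial_i\tr B=0$. Two integrations by parts therefore show that the change from $0$ to $u$ equals
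\[
\int\big(f(x+u)-f(x)\big)\tr[C(x)\nabla^2\gamma(x)]\,dx.
\]
Let $z$ be the standardized Gaussian variable. Then $\|\nabla^2\gamma\|\le\theta^{-2}(1+|z|^2)\gamma$ and $\tr C\le d\tr B$. One more integration by parts gives
\[
\int\tr B\,(1+|z|^2)\gamma\le\theta^{-2}\,\E\big[|z|(1+|z|^2)\big]=O(d^{3/2}\theta^{-2}).
\]
Since $|f(x+u)-f(x)|\le|u|/\theta$, the change is $O(d^{5/2}\theta^{-5}|u|)$. This is at most $1$ for $|u|\le\theta^6$. For such $u$, the function
\[
\chi(u)=\int_{-1}^1\tr[\Pi B(x+tu)]\,dt
\]
thus satisfies $\int\chi(u)\,d\mathfrak m\le6M$. There are at most $n$ indices $k$ with $\rho_k\le\theta^6$. By Markov's inequality, outside a set of mass $6/n$,
\begin{equation}\label{eq:flat}
\text{the average of $\chi$ over $\Ball(\rho_k/2)$ is at most $n^2M$, for all these $k$.}
\end{equation}

\medskip\noindent\emph{Step 3: a mark satisfying \eqref{eq:sharp} and \eqref{eq:flat} is a ridge.}
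Write $\varphi=\varphi_x$ and $\Phi(r)=\max_{\Ball(r)}\varphi\le2r/\theta$. There is an index $k$ with $\rho_{k+1}\le\theta^6$ and $\Phi(\rho_{k+1})\le\Gamma^3\Phi(\rho_k)$. Otherwise the largest radius $r=\rho_k\le\theta^6$ would satisfy $r^3/\rho_0\le\Phi(r)\le2r/\theta$, which contradicts $r>\theta^6/\Gamma$.

Take the least such $k$, and set $\rho=\rho_k$, $\Theta=\Phi(\rho)$ and $r=\Gamma\rho/2$. Then $\Theta\ge K\rho^2$ and $\Phi(2r)\le\Gamma^3\Theta$. By convexity, $|\nabla\varphi|\le\Gamma^3\Theta/r$ on $\Ball(r)$.

For $u\in\Ball(r)$ we have $\nabla\varphi(u)=\bar Bu$, where $\bar B=\int_{-1}^1B(x+tu)\,dt$. Put $X=u^\top\bar Bu\ge\varphi(u)$. Cauchy--Schwarz gives $|\Pi\bar Bu|^2\le\chi(u)X$. Hence
\[
X\le r\sqrt{\chi(u)X}+|\nabla\varphi(u)|\,|\ip\nu u|,\qquad\text{so}\qquad X\le\chi(u)r^2+2|\nabla\varphi(u)|\,|\ip\nu u|.
\]
Moving from $u$ to $\Pi u$ and using the gradient bound, we obtain
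\begin{equation}\label{eq:slab}
\varphi(\Pi u)\le\chi(u)r^2+3\Gamma^3\Theta\,|\ip\nu u|/r.
\end{equation}

Now let $a\perp\nu$ with $|a|\le r/n=n^{11}\rho$ and $\varphi(a)>0$. Let $e$ be the unit vector along $\Pi\nabla\varphi(a)$. By convexity and evenness, $\varphi(\Pi u)\ge\varphi(a)$ whenever $|\ip eu|\ge r/n$.

Let $\sigma=\Gamma^{-3}/6$ and take $u$ uniform in $\Ball(r)$. The event $|\ip\nu u|\le\sigma r$ has probability at least $\sigma$. Given such a value of $\ip\nu u$, the vector $\Pi u$ is uniform in a ball of radius at least $r/2$, so $|\ip eu|\ge r/n$ with probability at least $1/2$. By \eqref{eq:flat}, some $u$ satisfies both conditions and has $\chi(u)\le2n^2M/\sigma$. Then \eqref{eq:slab} gives
\[
\varphi(a)\le3n^2M\Gamma^5\rho^2+\Theta/2\le\Theta,
\]
because $6n^2M\Gamma^5=192\,n^{66}D^2\le K$. This proves \eqref{eq:ridge}.
\end{proof}

The last lemma shows that two gradients reveal a ridge. It is deterministic, so the direction $u$ may depend on earlier answers.

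\begin{lemma}\label{lem:detect}
Let $(x,l)$ be a ridge with radius $\rho$. Suppose $4\rho\le|\ip\nu u|\le8\rho$ and $|u|_A\le n^8|\ip\nu u|$. Let $g_\pm$ satisfy \eqref{eq:approx} at $x\pm u$. Then
\[
|\ip\nu v|\le\theta^{-16}|\ip{g_+-g_-}v|+\frac{|v|_A}{4n^2}\qquad\text{for all }v.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:detect}]
Again take $A=I$, and write $\varphi=\varphi_x$ and $g=g_+-g_-$. Choose $u_*\in\Ball(\rho)$ with $\varphi(u_*)=\Theta$. Write $u_*=cu+a$ with $a\perp\nu$. Then $|c|\le1/4$ and $|2a|\le n^{11}\rho$, so
\[
\Theta\le|c|\varphi(u)+\tfrac12\varphi(2a)\le\tfrac14\varphi(u)+\tfrac12\Theta.
\]
Thus $\varphi(u)\ge2\Theta$. For any $a\perp\nu$ with $|a|\le n^{11}\rho$, adding the two inequalities \eqref{eq:approx} gives
\[
\Theta\ge\varphi(a)\ge\varphi(u)+\ip g{a-u}-22\eta.
\]
Since $22\eta\le\Theta/2$ and $|u|\le8n^8\rho$, maximizing over $a$ yields
\[
n^{11}\rho\,|\Pi g|+\rho^2/2\le8n^8\rho\,|g|.
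\]
Therefore $|g|\ge\rho/(16n^8)\ge\theta^{16}$ and $|\Pi g|\le8n^{-3}|g|$. So $g/|g|$ is within $16n^{-3}\le1/(4n^2)$ of $\nu$ or $-\nu$, which proves the claim.
\end{proof}

We now return to the trial, in the original coordinates. By Lemmas~\ref{lem:compare}--\ref{lem:dichotomy}, except with small probability, \eqref{eq:frame} holds and every mark is covered or is a ridge located at one of the points $w+\zeta_i$.

We first compare $V_0$ with $V_*$. At $x=w+\zeta_i'$, inequality \eqref{eq:approx} and convexity give
\[
|g_l-\partial_lf(x)|\le\big(\varphi_x(\sqrt\eta\,e_l)+11\eta\big)/\sqrt\eta.
\]
The right side has expectation at most $12\sqrt\eta$, because $\zeta_i'$ is independent of $w$ and $\E B(\cdot+\zeta)\preceq I$. Since $12Nd\sqrt\eta\le\theta^{21}$, these errors sum to at most $\tau$ except with small probability. In that case $|v|_{V_*}\le|v|_{V_0}+|v|\le2|v|_{V_0}$.

Let $a_t=\max_{v\ne0}|v|_A/|v|_{V_t}$. This sequence is non-increasing and $a_0\le\sqrt2$. We claim that, except with small probability,
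\begin{equation}\label{eq:contract}
a_t\le2n^3\theta+a_{t-1}/4\qquad\text{for all }t\le J.
\end{equation}
Fix $t$ and write $a=a_{t-1}$. We may assume $a\ge\theta$. Call a ridge among the $d$ marks \emph{active} if $|\nu|_{V_{t-1}^{-1}}>a/(4n^2)$. Given the past and the marks, $u_t\sim\mathcal N(0,V_{t-1}^{-1})$, so $\E|u_t|_A^2\le da^2$. With failure probability at most $d/n^4+d/n^3$,
\[
|u_t|_A\le n^2a,\qquad\text{and}\qquad|\ip\nu{u_t}|\ge a/(4n^5)\ \text{ for every active ridge.}
\]
The sum of these failure probabilities over $t\le J$ is small.

For an active ridge we then have $|u_t|_A\le n^8|\ip\nu{u_t}|$ and $\theta^2\le|\ip\nu{u_t}|\le\theta^{-1}$. So $2^{-k}u_t$ satisfies the hypotheses of Lemma~\ref{lem:detect} for some $0\le k\le16J$, and both corresponding answers occur in $V_t$. Let $|v|_{V_t}=1$, so that $|v|_A\le a$. There are three cases.
\begin{itemize}
\item For an active ridge, $|\ip{g_\pm}v|\le\tau$, so $|\ip\nu v|\le2\theta+a/(4n^2)$.
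\item For any other ridge, $|\ip\nu v|\le|\nu|_{V_{t-1}^{-1}}\le a/(4n^2)$.
\item For a covered mark, \eqref{eq:covered} gives $|\ip\nu v|\le2n\theta+a/(4n^2)$.
\end{itemize}
The second bound in \eqref{eq:frame} now gives \eqref{eq:contract}. After $J$ rounds, $a_J\le3n^3\theta$. The first bound in \eqref{eq:frame} and $D\le2/\theta$ finally give
\[
h(v)\le\sqrt{2n^5/\theta}\cdot3n^3\theta\,|v|_{V_J}\le\theta^{1/4}|v|_{V_J}.
\]
This proves Theorem~\ref{thm:cover}.\qed

\section{Convergence of ReGrad}\label{app:main}

\subsection*{Proof of Theorem~\ref{thm:main}}

We treat Algorithm~\ref{alg:regrad}, then the linear algebra, and then the recursion. In the first lemma, $\epsilon$ may be the accuracy of a recursive call, which is never smaller than the original accuracy.

\begin{lemma}\label{lem:outer}
There is an absolute constant $C_1$ with the following property. Give Algorithm~\ref{alg:regrad} a $\delta$-oracle with $\delta\le(\epsilon/n)^{C_1}$, work at precision $\delta$, and suppose its calls to Rescale are correct. Then it returns an $\epsilon$-minimizer. It makes at most $n^2$ calls to Rescale, and otherwise uses $n^{O(1)}$ oracle calls and entries of the matrices $T$. Each norm passed to Rescale has an oracle with error $(n/\epsilon)^{C_1}\delta$ that costs $n^{O(1)}$ calls.
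\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
First assume exact arithmetic. The second term of $\bar F$ dominates for $|x|\ge1-\epsilon/8$, and the first dominates for $|x|\le1-\epsilon/2$. So $\bar F$ is convex and $(8/\epsilon)$-Lipschitz on $\R^d$, and any $(\epsilon/2)$-minimizer of $\bar F$ is an $\epsilon$-minimizer of $F$ in $\Ball(1)$. Let $x^*$ minimize $\bar F$, with value $\bar F^*$. We show that stage $\Delta$ starts with $\bar F(x)\le\bar F^*+\Delta$. This is true for $\Delta=1$.

\emph{Number of moves.} A move toward $z$ raises $\bar F(x)$ by at most $40s\Delta$. During the first $n$ moves, therefore, $\bar F(x)\le\ell-1.6\Delta$ and $\bar F(z)\le\ell$. It follows that $\Ball(\epsilon\Delta/8)\subset K_x\subset\Ball(2)$, which justifies the call to Rescale. That call gives $T\Ball(1)\subset K_x\subset T\Ball(R_0)$.

Let $\lambda=1/(4d)$ and $x'=x+\lambda(z-x)$. For $u\in K_x$ and $|t|\le\lambda$,
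\[
x'+(1-2\lambda)u+t(z-x)=(1-2\lambda)(x+u)+(\lambda+t)z+(\lambda-t)x.
\]
The right side is a convex combination of points with $\bar F\le\ell$. Hence
\[
K_{x'}\supset(1-2\lambda)K_x+[-\lambda,\lambda](z-x).
\]
Since $z$ comes from a facet, $h_x(z-x)\ge n$. So this set contains eight translates of $(1-2\lambda)K_x$ with disjoint interiors, and the volume of $K_x$ grows by a factor of at least four. Even a factor of two allows at most $d\log_2(32/\epsilon^2)<n$ moves.

\emph{End of a stage.} Write $\psi(u)=\bar F(x+Tu)$. Let $\bar u$ be any point of the set on which the subgradient steps are taken. If an iterate $u$ has $\psi(u)>\max_{\bar u+\Ball(s)}\psi$, then its subgradient is nonzero and satisfies $\ip g{u-\bar u}\ge s|g|$. The step then lowers $|u-\bar u|^2$ by at least $s^2$. So some iterate has $\psi(u)\le\max_{\bar u+\Ball(s)}\psi$.

Take $\bar u=tT^{-1}(x^*-x)$ with $0\le t\le0.9$. For $u\in\bar u+\Ball(s)$ we can write $x+Tu=tx^*+(1-t)(x+Tu')$ with $|u'|\le10s$. Since $T\Ball(1)\subset K_x$ and $\ell-\bar F(x)\le3\Delta$,
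\[
\max_{\bar u+\Ball(s)}\psi\le t\bar F^*+(1-t)\bar F(x)+30s\Delta.
\]
If the point with $t=0.9$ lies outside the cube, then a smaller $t$ gives a point on a facet, and the algorithm moves. So when it leaves the loop, that point lies in the cube, and the new $x$ has $\bar F(x)\le\bar F^*+\Delta/4$.

\emph{The oracle for $h_x$.} Let $\bar\psi(u)=\max_\pm\bar F(x\pm u)$, and suppose it has an oracle with error $\delta'$. Given $u\ne0$, use bisection to find $t>0$ with $\bar\psi(tu)=\ell\pm O(\delta')$. Let $g$ be the answer for $\bar\psi$ at $tu$. Since $\bar\psi(0)\le\ell-\Delta$, convexity gives
\[
h_x(tu)=1\pm O(\delta'/\Delta),\qquad\ip g{tu}\ge\Delta-O(\delta'),\qquad\ip g{u'}\le\ip g{tu}+O(\delta')\ \text{ for }u'\in K_x.
\]
Thus $(1/t,\ g/\ip g{tu})$ is an answer for $h_x$ with relative error $O(\delta'/\Delta)$.

\emph{Rounding.} The query points, the matrices $T$ and the Lipschitz constants above are bounded by $(n/\epsilon)^{O(1)}$. So oracle and rounding errors change each value comparison and each subgradient inequality by at most $(n/\epsilon)^{O(1)}\delta$. The argument tolerates errors of $s\Delta$ in function values, of $s^2/2$ in the decrease of squared distance, and of a factor two in volume growth. It therefore holds for large enough $C_1$.
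\end{proof}

\begin{lemma}\label{lem:solve}
Suppose the entries of a nonsingular $d\times d$ linear system are $O(\Lambda)$-bit fixed-point numbers available on request. Its solution can be computed to $O(\Lambda)$ binary places, one coordinate at a time, with $n^{O(1)}$ requests and $O(d\Lambda)$ bits of memory.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Scale the entries to integers. By Cramer's rule and Hadamard's inequality, each coordinate is a ratio of two determinants with $O(d\Lambda)$ bits. To compute $\det X$ modulo a prime $p>d$, compute $\tr X^k\bmod p$ for $k\le d$ by repeated matrix--vector products, and apply Newton's identities. This takes $O(d\log p)$ bits and $O(d^4)$ requests. Do so for the first $O(d\Lambda)$ primes above $d$, each of which has $O(\Lambda)$ bits. Combine the residues one at a time by the Chinese remainder theorem.
\end{proof}

\begin{lemma}\label{lem:recursion}
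Let $c=1/3000$. There is an absolute constant $C_2$ such that, given an $R^{-C_2}$-oracle, Rescale is correct whenever it halts. Let $Q(R)\ge1$ be the least bound, over inputs with parameter at most $R$, on both its expected number of oracle calls and the number of calls needed for one entry of its output. Then $Q(R)=1$ for $R\le R_0$, and otherwise
\[
Q(R)\le n^{O(1)}Q(R^{1-c}).
\]
Both tasks use $O(d\Lambda\log R)$ bits, apart from the memory used by the given oracle.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:recursion}]
We use induction over the recursion. Let $R>R_0$.

\emph{Recursive parameters.} The objective in line~\ref{line:anchor} is 5-Lipschitz on its ball, so its relative accuracy is $\theta^{105}$. The recursive calls to Rescale thus have parameters $2/\theta$, $32\theta^{-210}$ and $3\theta^{1/5}R$. All are at most $R^{1-c}$. Their oracles are built by sums, linear changes of variable and Lemma~\ref{lem:outer}. These operations multiply the error by at most $R^{C_3}$, for an absolute constant $C_3\ge C_1$. If $C_2\ge C_3/c$, then $R^{C_3-C_2}\le(R^{1-c})^{-C_2}$, so the induction applies. Words of $O(\Lambda)$ bits provide this precision.

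\emph{Correctness.} Letting $x'\to\infty$ in \eqref{eq:oracle} shows that every answer has $|\ip gv|\le h(v)+|v|/R\le2h(v)$. Also $4\theta^{-4}\tau^{-2}\le R$. Lemma~\ref{lem:rescale} therefore gives $h(Ux)\ge|x|/(3R)$ in every trial. If the final test passes, then
\[
h(Ux)\le3\sqrt d\,\theta^{1/4}|x|\le\theta^{1/5}|x|.
\]
So the last recursive call receives a norm of the stated distortion, whatever the table contains. By Theorem~\ref{thm:cover} and Lemma~\ref{lem:rescale}, each trial passes with probability at least $1/2$.

\emph{Queries.} We have $N\le n^{76}R_0^2=n^{O(1)}$. An entry of $V_t$ is therefore recomputed from the stored vectors with $n^{O(1)}$ oracle calls and \emph{no recursive call}. The oracle is deterministic, so the result is the same every time.

By Lemma~\ref{lem:solve}, an entry of $U$ costs $n^{O(1)}$ calls. So does one call to the oracle of $h(\theta^{-1/5}U\,\cdot)$. So does drawing
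\[
u_t=V_{t-1}^{-1}\Big(z+\tau^{-1}\sum_iz_i'g_i\Big),
\]
where the $g_i$ are the answers in $V_{t-1}$ and $z,z_i'$ are new standard Gaussians. Computing $y$ takes $n^{O(1)}$ entries of $S$. By Lemma~\ref{lem:outer}, line~\ref{line:anchor} costs $n^{O(1)}Q(R^{1-c})$ calls in expectation. There are at most two trials in expectation, and adding these costs gives the recurrence.

\emph{Memory.} Along a chain of recursive calls, the values of $\log R$ decrease geometrically and sum to $O(\log R)$. Hence the exact product defining the output has $O(\log R)$-bit entries. For the same reason a recipe occupies $O(d\Lambda\log R)$ bits, not counting table addresses, which we bound below.

At any moment, each level holds at most two recipes, its own $J+1$ vectors, a bounded number of further vectors and counters, and the workspace of a bounded number of linear solves. This includes the evaluations that pass back up through the nested oracles. Summing over the levels gives $O(d\Lambda\log R)$.
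\end{proof}

We can now finish the proof. Round the answers of the given oracle to $O(\Lambda)$ bits and run Algorithm~\ref{alg:regrad}. The recursion starts at $R=32/\epsilon^2$ and has depth $O(k)$. By Lemmas~\ref{lem:outer} and \ref{lem:recursion}, any output is correct, and the expected number of oracle calls is $n^{O(k)}$. The same recurrence bounds the expected number of trials.

Stop and report failure when the total number of calls and trials exceeds ten times this bound. For each oracle, this happens with probability at most $1/10$. A table address then has $O(k\log n)$ bits, and $O(k^2)$ addresses are held at once. The total memory is $O(d\Lambda^2)$.

It remains to remove the random table, which we do by Newman's argument \cite{newman}. All queries lie in a fixed set of $2^{O(d\Lambda)}$ points, and each rounded answer has $O(d\Lambda)$ bits. So there are at most $\exp(2^{O(d\Lambda)})$ rounded oracles. Whether a run fails depends only on the rounded oracle and the table. By Hoeffding's inequality and a union bound, there is a list of $2^{O(d\Lambda)}$ tables such that every oracle fails on at most a third of them. The list depends only on $d$ and $\epsilon$, so it is part of the description of the algorithm. The algorithm draws a uniform index into the list and stores it in $O(d\Lambda)$ bits. This proves Theorem~\ref{thm:main}.\qed

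\end{document}
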